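# One Invariant Suffices: A Short Analysis of Contextual Bandits with Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi and Xu showed that stochastic contextual bandits under realizability can be solved with optimal regret and $O(\log T)$ calls to an offline regression oracle. We give a short, self-contained proof of their regret bounds, for the same algorithms and parameters and with smaller constants. The proof follows a single number, which measures how well the current action probabilities cover the truly good actions. One application of the AM–GM inequality shows both that this number stays below three times the number of actions and that the regret is small. The same argument handles least squares on all past data, general offline oracles, and the schedule with $O(\log\log T)$ oracle calls.

## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ actions, and observes the reward of that action only. A natural strategy is to fit a reward model by regression and then randomize in favor of the actions that look good. Simchi-Levi and Xu (2022), henceforth SX, proved that such a strategy, `FALCON`, attains the optimal regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ for any finite model class $\mathcal F$ that contains the truth. Their variant `FALCON+` works with an arbitrary offline regression oracle.

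The algorithms take a few lines to describe, but their analysis is much longer. It represents the action probabilities as a distribution over all policies. It then proves, by a joint induction over epochs, two inequalities between the true and the predicted regret of every policy.

### 1.1. Our Contributions

We prove Theorem 1, Corollary 1 and Theorem 2 of SX from one elementary deterministic statement, Lemma 1 below. It replaces the sequence of policy-space lemmas in the original proof. We also prove the required least squares bound. The only results we import are Hoeffding's lemma and the inequalities of Ville and Azuma–Hoeffding. Table 1 compares the analyses.

**Table 1.** What each analysis establishes in every epoch.

| Analysis | Statement carried across epochs | Covers refitting on all past data |
|---|---|---|
| SX | two regret comparisons for every policy | yes |
| Qin and Zhang (2026) | two regret comparisons at every context | no |
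| This paper | one upper bound on one number | yes |

As a by-product, a simpler learning rate removes the number of epochs from the logarithm in the regret bound.

### 1.2. Learning Model

Let $\mathcal A$ be a set of $K$ actions and $\mathcal X$ an arbitrary measurable space. Pairs $(x_t,r_t)\in\mathcal X\times[0,1]^{\mathcal A}$ are drawn i.i.d. from an unknown distribution $\mathcal D$. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Let $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and let $\pi^*(x)$ maximize $f^*(x,\cdot)$. The regret is
$$R_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).$$

### 1.3. Related Work

**The algorithm and its first analysis.** The sampling rule, inverse gap weighting, is due to Abe and Long (1999). Foster and Rakhlin (2020) combined it with an online regression oracle and analyzed it by an AM–GM argument at each context. The offline analysis of SX builds on the low-regret and coverage constraints of Dudík et al. (2011) and Agarwal et al. (2014). It takes its least squares bound from Agarwal et al. (2012).

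**Later analyses.** The closest work is Qin and Zhang (2026), who generalize `FALCON` to large action spaces. They compare true and estimated regret in both directions at each context, and bound the regret at that context by a weighted sum over past epochs. The idea of analyzing these algorithms one context at a time therefore precedes this paper. Their setting is much broader than ours. Their main theorem concerns refitting on the last epoch, with geometrically growing epochs, and is stated up to logarithmic factors.

Xu and Zeevi (2020) avoid the induction by using a different, optimistic algorithm, which makes up to $T$ oracle calls and has additional logarithmic factors in its bound. They also use AM–GM to separate contexts, and they average a per-context potential over the context distribution.

**What is new here.** A bound of the same form as our invariant occurs as an intermediate step inside the induction of SX; see §4.3. Our contribution is to show that it can serve as the only induction hypothesis, and that it then reproduces itself in a few lines. The exponential supermartingale we use for least squares is a standard device (e.g., Russo and Van Roy 2013).

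### 1.4. Technical Challenges and Our Approach

**Distribution shift.** A predictor is accurate under the action probabilities that generated its data, but it is then used to define new ones. We ask only that its error at an action be at most half of that action's true gap, plus a small term. This much accuracy follows from coverage measured against the true gaps, and it restores such coverage for the next epoch.

**Data reuse.** `FALCON` trains on data from all previous epochs. If its average error over those epochs is small, then its error is small under at least one of them. Our induction needs only that one epoch.

### 1.5. Organization and Notations

Sections 2 and 3 state the algorithms and guarantees. Section 4 presents the invariant, and §5 concludes. Appendix A contains the complete proofs.

Logarithms are natural unless a base is shown, $\delta\in(0,1)$, and $\mathbb E_x$ is expectation over a fresh context. A *predictor* is a measurable function $f:\mathcal X\times\mathcal A\to\mathbb R$. Its *gaps* are
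$$\Delta_f(x,a)=\max_b f(x,b)-f(x,a),$$
and $\Delta=\Delta_{f^*}$ denotes the true gaps. A *kernel* $p$ assigns an action distribution $p(\cdot\mid x)$ to each context, measurably. We write
$$\mathrm{Reg}(p)=\mathbb E_x\sum_a p(a\mid x)\Delta(x,a),\qquad \mathrm{Err}(f,p)=\mathbb E_x\sum_a p(a\mid x)\big(f(x,a)-f^*(x,a)\big)^2 .$$
Ties are broken by a fixed order.

## 2. Algorithm and Guarantees

In this section we make the following assumption. As in SX, we take $|\mathcal F|\ge4$.

**Assumption 1.** $\mathcal F$ is a finite class of $[0,1]$-valued predictors, and $f^*\in\mathcal F$.

### 2.1. The Algorithm

Given a predictor $f$ and $\gamma>0$, let $\widehat a(x)$ maximize $f(x,\cdot)$. The kernel $p=\mathrm{IGW}_\gamma(f)$ is defined by
$$p(a\mid x)=\frac1{K+\gamma\Delta_f(x,a)}\qquad\text{for }a\ne\widehat a(x),$$
with the remaining probability placed on $\widehat a(x)$.

Fix integers $0=\tau_0<\tau_1<\cdots$. Epoch $m$ consists of the rounds $\tau_{m-1}<t\le\tau_m$. Let $m(t)$ be the epoch containing round $t$, and let $M=m(T)$.

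**Algorithm 1 (`FALCON`, with the constant $c=1/30$ of SX).** In epoch $m=1,2,\dots$:

1. Set $\gamma_1=1$. For $m\ge2$, set $\gamma_m=\frac1{30}\sqrt{K\tau_{m-1}/L_m}$, where $L_m=\log\big(|\mathcal F|\,m\log(\tau_{m-1})/\delta\big)$.
2. Compute $\widehat f_m\in\arg\min_{f\in\mathcal F}\sum_{t\le\tau_{m-1}}(f(x_t,a_t)-r_t(a_t))^2$.
3. In each round of the epoch, draw $a_t\sim p_m(\cdot\mid x_t)$, where $p_m=\mathrm{IGW}_{\gamma_m}(\widehat f_m)$.

If $\tau_1=1$, the formula for $L_2$ is undefined. In that case we read $\log\tau_1$ as $\log 2$.

### 2.2. Theoretical Guarantees

**Theorem 1.** *Suppose Assumption 1 holds, $\tau_1\le2$, and $\tau_m\le2\tau_{m-1}$ for all $m\ge2$. For every $T$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le510\sqrt{KT\log(|\mathcal F|M^2/\delta)}+\sqrt{2T\log(2/\delta)}+2=O\Big(\sqrt{KT\log(|\mathcal F|\,m(T)/\delta)}\Big).$$

The corresponding constant in SX is $860$. The schedule $\tau_m=2^m$ uses $O(\log T)$ oracle calls. Fewer calls suffice when $T$ is known.

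**Corollary 1.** *Suppose Assumption 1 holds, $T\ge3$, and $\tau_m=\lfloor2T^{1-2^{-m}}\rfloor$. Then Algorithm 1 makes $O(\log\log T)$ oracle calls and, with probability at least $1-\delta$,*
$$R_T=O\Big(\sqrt{KT\log(|\mathcal F|\log T/\delta)}\,\log\log T\Big).$$

## 3. General Offline Regression Oracles

We now replace Assumption 1 by a guarantee on the oracle. The class $\mathcal F$ may be infinite and need not contain $f^*$.

**Assumption 2.** Let $p$ be any kernel. Given $n$ i.i.d. samples $(x,a,r(a))$ with $(x,r)\sim\mathcal D$ and $a\sim p(\cdot\mid x)$, the oracle returns a predictor $\widehat f$. For every $\eta\in(0,1)$, with probability at least $1-\eta$, we have $\mathrm{Err}(\widehat f,p)\le\mathcal E_{\mathcal F,\eta}(n)$, where $\mathcal E_{\mathcal F,\eta}(n)>0$ is known.

For $m\ge2$, write $\mathcal E_m=\mathcal E_{\mathcal F,\delta/(2m^2)}(\tau_{m-1}-\tau_{m-2})$.

**Algorithm 2 (`FALCON+`, with the constant $c=1/2$ of SX).** Set $\gamma_1=1$ and $\widehat f_1\equiv0$. For $m\ge2$, set $\gamma_m=\frac12\sqrt{K/\mathcal E_m}$, and obtain $\widehat f_m$ by running the oracle on the data of epoch $m-1$. Throughout epoch $m$, play $p_m=\mathrm{IGW}_{\gamma_m}(\widehat f_m)$.

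**Theorem 2.** *Suppose Assumption 2 holds and $\gamma_2\le\dots\le\gamma_M$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le12\sum_{m=2}^{M}\sqrt{K\mathcal E_m}\,(\tau_m-\tau_{m-1})+\tau_1+\sqrt{2T\log(2/\delta)}.$$

SX also assume nondecreasing learning rates. They further require $\tau_m\ge2^m$, which we do not need. Their proof ends with the same three terms, with $14.3$ in place of $12$ and $8T$ in place of $2T$. Their theorem statement suppresses the last two terms in its $O(\cdot)$ notation. These terms are indeed dominated by the sum when $T>\tau_1$, $\tau_1=O(1)$ and $\mathcal E_{\mathcal F,\eta}(n)=\Omega(\log(1/\eta)/n)$.

## 4. Regret Analysis

### 4.1. Two Properties of the Sampling Rule

Under $p=\mathrm{IGW}_\gamma(f)$, each non-greedy action has probability at most $1/K$. The greedy action, whose gap is zero, therefore has probability at least $1/K$. Hence, for all $x$ and $a$,
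$$\frac1{p(a\mid x)}\le K+\gamma\Delta_f(x,a),\qquad p(a\mid x)\,\Delta_f(x,a)\le\frac1\gamma.\tag{1}$$
We use nothing else about the sampling rule.

### 4.2. The Invariant

For $\lambda\ge0$ and a kernel $q$ with positive probabilities, define
$$\Phi_\lambda(q)=\mathbb E_x\max_a\Big\{\frac1{q(a\mid x)}-2\lambda\Delta(x,a)\Big\}.$$
This number is small when $q$ neglects only actions that are truly bad. It is nonincreasing in $\lambda$, and it equals $K$ for the uniform kernel. The invariant is $\Phi_\lambda\le3K$.

**Lemma 1.** *Let $0<\gamma\le\lambda$, let $q$ be a kernel with positive probabilities, let $f$ be a predictor, and let $p=\mathrm{IGW}_\gamma(f)$. If*
$$\Phi_\lambda(q)\le3K\quad\text{and}\quad\mathrm{Err}(f,q)\le\frac K{4\lambda^2},$$
*then*
$$\Phi_\lambda(p)\le3K\quad\text{and}\quad\mathrm{Reg}(p)\le\frac{6K}\gamma.$$

To apply the lemma in every epoch, we need deterministic numbers $\lambda_2\le\dots\le\lambda_M$ with $\lambda_m\ge\gamma_m$ such that
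$$\text{for each }m\in\{2,\dots,M\}\text{ there is }j<m\text{ with }\ \mathrm{Err}(\widehat f_m,p_j)\le\frac K{4\lambda_m^2}.\tag{2}$$
For both algorithms, (2) is an ordinary regression guarantee that holds with high probability. It gives $\mathrm{Reg}(p_m)\le6K/\gamma_m$, and the theorems follow by summation.

### 4.3. Key Idea: Measure Coverage Against the True Gaps

In the notation of SX, $\Phi_\lambda(q)$ is the supremum over policies $\pi$ of $V(q,\pi)-2\lambda\,\mathrm{Reg}(\pi)$, where $V(q,\pi)=\mathbb E_x[1/q(\pi(x)\mid x)]$. They derive a bound on this expression from their induction hypothesis. They then apply it to a generic policy, the optimal policy and the greedy policy, and prove their two regret comparisons in turn, using the first to obtain the second.

The bound on $\Phi_\lambda$ is a more convenient hypothesis because it mentions no predictor. Earlier predictors and their errors can therefore be forgotten. Both regret comparisons become a single absolute-value inequality, (4) below, which is used within one epoch and then discarded.

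Separating $\lambda$ from $\gamma$ has a further benefit. The learning rates of Algorithm 1 need not be monotone (for small $K$ one has $\gamma_2<\gamma_1$), and our proof does not require them to be.

## 5. Concluding Remarks

The reduction from contextual bandits to offline regression rests on one fact: a kernel that covers the truly good actions produces data from which the next kernel covers them too. The proof of this fact uses no distribution over policies, so uncountable context spaces need no separate treatment. It also uses neither realizability nor bounded rewards. Those assumptions enter only through the regression guarantee, the first epoch, and the final concentration step.

## Appendix A. Proofs of Theorem 1, Corollary 1 and Theorem 2

### A.1. Definitions and Standard Tools

Let $\mathcal H_t$ be the history through round $t$. The kernel $p_{m(t)}$ is determined by $\mathcal H_{t-1}$. Given $\mathcal H_{t-1}$ and $x_t$, the action $a_t$ is independent of $r_t$. We use three standard facts.

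- **Hoeffding's lemma** (Hoeffding 1963). If $\xi$ has mean zero and lies in an interval of length $1$, then $\mathbb E\exp(s\xi)\le\exp(s^2/8)$ for all real $s$.
- **Ville's inequality** (Ville 1939). A nonnegative supermartingale with $W_0=1$ satisfies $\Pr(\exists n:W_n\ge u)\le1/u$ for all $u>0$.
- **The Azuma–Hoeffding inequality** (Hoeffding 1963, Azuma 1967). If $Z_t\in[-1,1]$ is adapted, then with probability at least $1-\eta$ we have $\sum_{t\le T}(Z_t-\mathbb E[Z_t\mid\mathcal H_{t-1}])\le\sqrt{2T\log(1/\eta)}$.

Set $\lambda_1=0$. For $m\ge2$, define $\lambda_m$ as follows.

- For Algorithm 1, let $L=\log(2|\mathcal F|/\delta)$ and $\lambda_m=\sqrt{K\tau_{m-1}/(12L)}$.
- For Algorithm 2, let $\lambda_m=\gamma_m$.

In both cases $\lambda_1\le\dots\le\lambda_M$, and $\gamma_m\le\lambda_m$ for $m\ge2$. For Algorithm 1, the latter holds because $m\log\tau_{m-1}\ge2\log2>1$ and $|\mathcal F|\ge4$ give $L_m\ge\log(|\mathcal F|/\delta)\ge\frac23L$.

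### A.2. High-probability Events

**Lemma 2.** *For Algorithm 1 under Assumption 1, and for Algorithm 2 under Assumption 2, the event (2) has probability at least $1-\delta/2$.*

*Proof.* Consider Algorithm 2. Given $\mathcal H_{\tau_{m-2}}$, the data of epoch $m-1$ are i.i.d. under the kernel $p_{m-1}$. Hence $\mathrm{Err}(\widehat f_m,p_{m-1})\le\mathcal E_m=K/(4\lambda_m^2)$ fails with probability at most $\delta/(2m^2)$. Summing over $m\ge2$ proves the claim.

For Algorithm 1, fix $f\in\mathcal F$. Put $d_t=f(x_t,a_t)-f^*(x_t,a_t)\in[-1,1]$ and $\xi_t=r_t(a_t)-f^*(x_t,a_t)$. The square loss of $f$ in round $t$ exceeds that of $f^*$ by $Y_t=d_t^2-2d_t\xi_t$. By Hoeffding's lemma, and since $\exp(-u/2)\le1-u/3$ on $[0,1]$,
$$\mathbb E[\exp(-Y_t)\mid\mathcal H_{t-1},x_t,a_t]\le\exp(-d_t^2/2)\le1-d_t^2/3 .$$
Averaging over $(x_t,a_t)$ and using $1-u\le\exp(-u)$ shows that
$$W_n=\exp\sum_{t\le n}\Big(\tfrac13\mathrm{Err}(f,p_{m(t)})-Y_t\Big)$$
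is a supermartingale. By Ville's inequality and a union bound over $\mathcal F$, with probability at least $1-\delta/2$ we have $\log W_n\le L$ for all $n$ and all $f\in\mathcal F$.

On this event take $f=\widehat f_m$ and $n=\tau_{m-1}$. Since $\widehat f_m$ minimizes the square loss and $f^*\in\mathcal F$, we have $\sum_{t\le n}Y_t\le0$. Therefore
$$\sum_{t\le\tau_{m-1}}\mathrm{Err}(\widehat f_m,p_{m(t)})\le3L .$$
Some term of this sum is at most $3L/\tau_{m-1}=K/(4\lambda_m^2)$, which gives (2). ∎

### A.3. The Per-Epoch Step

*Proof of Lemma 1.* Fix a context and omit it from the notation. Let $e(a)=f(a)-f^*(a)$ and
$$B=\lambda^2\sum_aq(a)e(a)^2+\frac14\max_a\Big\{\frac1{q(a)}-2\lambda\Delta(a)\Big\}.$$
The two hypotheses give $\mathbb E_xB\le K/4+3K/4=K$. By AM–GM, every action satisfies
$$\lambda|e(a)|\le\lambda^2q(a)e(a)^2+\frac1{4q(a)}\le B+\frac\lambda2\Delta(a).\tag{3}$$

Let $s=\max_af(a)-\max_af^*(a)=\max_a\{e(a)-\Delta(a)\}$. By (3), every term in the last maximum is at most $B/\lambda$, and the term of an optimal action is at least $-B/\lambda$. Thus $|s|\le B/\lambda$. Since $\Delta_f(a)-\Delta(a)=s-e(a)$, we obtain
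$$|\Delta_f(a)-\Delta(a)|\le\frac12\Delta(a)+\frac{2B}\lambda.\tag{4}$$

Combining the two sides of (4) with the two inequalities in (1) gives
$$\frac1{p(a)}\le K+\lambda\Delta_f(a)\le K+2B+2\lambda\Delta(a),$$
$$\sum_ap(a)\Delta(a)\le2\sum_ap(a)\Delta_f(a)+\frac{4B}\lambda\le\frac{2K}\gamma+\frac{4B}\lambda .$$
Now average over the context. The first line gives $\Phi_\lambda(p)\le K+2\,\mathbb E_xB\le3K$. The second gives $\mathrm{Reg}(p)\le2K/\gamma+4K/\lambda\le6K/\gamma$. ∎

### A.4. Bounding the True Regret

Suppose that (2) holds. We show by induction that $\Phi_{\lambda_m}(p_m)\le3K$ for all $m\le M$. For $m=1$, the predictor $\widehat f_1$ is $[0,1]$-valued and $\gamma_1=1$, so (1) gives $\Phi_0(p_1)\le K+1$. For $m\ge2$, take $j<m$ as in (2). Then
$$\Phi_{\lambda_m}(p_j)\le\Phi_{\lambda_j}(p_j)\le3K .$$
Lemma 1, applied with $q=p_j$ and $f=\widehat f_m$, completes the induction. It also gives $\mathrm{Reg}(p_m)\le6K/\gamma_m$.

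The regret of round $t$ lies in $[-1,1]$ and has conditional mean $\mathrm{Reg}(p_{m(t)})$ given $\mathcal H_{t-1}$. Moreover, $\mathrm{Reg}(p_1)\le1$. By Lemma 2, the Azuma–Hoeffding inequality with $\eta=\delta/2$, and a union bound, with probability at least $1-\delta$,
$$R_T\le\tau_1+\sum_{t=\tau_1+1}^T\frac{6K}{\gamma_{m(t)}}+\sqrt{2T\log(2/\delta)}.\tag{5}$$
It remains to substitute the learning rates.

*Proof of Theorem 1.* For $2\le m\le M$ we have $6K/\gamma_m=180\sqrt{KL_m/\tau_{m-1}}$. Since $\tau_{m-1}\le2^{m-1}$, we have $L_m\le\log(|\mathcal F|M^2/\delta)$. Since $t\le2\tau_{m(t)-1}$ for $t>\tau_1$,
$$\sum_{t=\tau_1+1}^T\frac1{\sqrt{\tau_{m(t)-1}}}\le\sum_{t=1}^T\sqrt{\frac2t}\le\sqrt{8T}.$$
The theorem follows from (5) and $180\sqrt8<510$. ∎

*Proof of Corollary 1.* We have $\tau_m\ge T$ exactly when $2^m\ge\log_2T$, so $M=\lceil\log_2\log_2T\rceil$. Let $2\le m\le M$. Since $\lfloor2y\rfloor\ge y$ for $y\ge1$, we have $\tau_{m-1}\ge T^{1-2^{1-m}}$, and hence $\tau_m/\sqrt{\tau_{m-1}}\le2\sqrt T$. Also $\tau_{m-1}<T$, so $L_m\le\log(|\mathcal F|M\log T/\delta)$. Each such epoch therefore contributes at most $360\sqrt{KT\log(|\mathcal F|M\log T/\delta)}$ to the sum in (5). Together with $\tau_1\le2\sqrt T$, this proves the claim. ∎

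*Proof of Theorem 2.* Substitute $6K/\gamma_m=12\sqrt{K\mathcal E_m}$ into (5). ∎

*Remark (a simpler learning rate).* The derivation of (5) for Algorithm 1 used only $0<\gamma_m\le\lambda_m$ for $m\ge2$. We may therefore run it with $\gamma_m=\lambda_m$ in those epochs. For the schedules of Theorem 1, since $6\sqrt{96}<59$, this gives with probability at least $1-\delta$
$$R_T\le59\sqrt{KT\log(2|\mathcal F|/\delta)}+\sqrt{2T\log(2/\delta)}+2 .$$

*Remark (unbounded rewards).* SX also discuss Algorithm 2 with possibly unbounded rewards satisfying $\mathbb E_x\max_a\Delta(x,a)\le\sqrt K$. The induction above is unchanged, and every kernel then has $\mathrm{Reg}(p)\le\sqrt K$. Using this bound in the first epoch and on the complement of (2) gives
$$\mathbb E R_T\le12\sum_{m=2}^M\sqrt{K\mathcal E_m}\,(\tau_m-\tau_{m-1})+\sqrt K\,(\tau_1+T\delta/2).$$
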